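\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of an Upper Bound on the Convergence Time for Quantized Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary voting and quantized consensus on an arbitrary connected network of $N\ge2$ nodes. At each step, a uniformly random node contacts a uniformly random neighbor, and the two update their states. Shang, Cuff, Hui and Kulkarni gave an $O(N^3\log N)$ bound on the expected number of steps to convergence, using electric networks, hitting times and coupled Markov chains. We prove this bound with none of those tools. The table that records which pairs of states have not yet met evolves linearly, and the Cauchy--Schwarz inequality, applied to each column, shows that its mean decays geometrically. The resulting bounds are $22N^3\ln N$ for binary voting with a strict majority, and $11(M-m)N^3\ln N$ for quantized consensus with initial integer values between $m$ and $M$. A dumbbell graph shows that linear dependence on $M-m$ cannot be avoided.
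\end{abstract}

\section{Introduction}
\label{sec:intro}

Gossip algorithms compute an average through pairwise exchanges between neighbors, with no coordinator \cite{Boyd}. When the nodes can store and send only integers, the task is called quantized consensus \cite{Kashyap}. It arises when processors share indivisible jobs, and when sensors combine measurements or votes over links of low capacity.

Two basic algorithms are the integer averaging rule of Kashyap et al.\ \cite{Kashyap} and the four-state voting rule of B\'en\'ezit et al.\ \cite{Benezit}. For a network of $N$ nodes, an $O(N^5)$ bound on the expected convergence time of the first was given in \cite{Zhu}, and an $O(N^4\log N)$ bound for the second in \cite{ShangBinary}. (In bounds for averaging, the range of the initial values is regarded as fixed.) In \cite{Shang}\cite{ShangJournal}, Shang et al.\ lowered both bounds to $O(N^3\log N)$. They estimate hitting times by effective resistances, pass to the meeting time of an auxiliary pair of walkers through the hidden-vertex potential of \cite{Coppersmith}, and couple the auxiliary pair with the true one. A tail bound then comes from repeated use of Markov's inequality. In \cite{Basar}, Ba\c{s}ar et al.\ followed the same route for Metropolis rates, and finished by observing that the range of the values shrinks once the extreme values have met. For time-varying graphs they also used the norm of a substochastic matrix on pairs of nodes, which they bounded by means of the meeting time.

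A spectral analysis of binary voting is due to Draief and Vojnovi\'c \cite{Draief}, and was adapted in \cite{Rybicki}. They condition on the moving set of nodes with a strong majority opinion, and obtain a linear system whose matrix switches at random times. Together with Lemma~\ref{lem:path} below, their theorem also gives the order $N^3\log N$ for voting. In a related result, Oliveira \cite{Oliveira} showed that the chance that a stationary reversible walk avoids a prescribed moving target decays at least at the exponential rate of the worst fixed target.

In this paper, we bound the norm of a matrix on pairs directly and deduce the meeting time from it, which reverses the order of \cite{Basar}. There is a single deterministic matrix, and it describes the true process. The key observation is that, within one column of the table of pairs, a meeting contributes to the quadratic form exactly as an edge leading to a zero entry would. This gives the following.
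\begin{itemize}
\item A self-contained proof of both bounds of \cite{Shang}, with explicit constants. Beyond elementary probability, it needs only the Cauchy--Schwarz inequality and the Rayleigh formula for the norm of a symmetric matrix. It has no hitting times, hidden vertex, auxiliary process, coupling, or conditioning on trajectories.
\item An explicit, linear dependence on the range of the initial values. On dumbbell graphs, for every range of at least $2$, the bound for quantized consensus is attained up to a factor $O(\log N)$.
\end{itemize}

The simplification lies in Lemma~\ref{lem:norm}. Its column-by-column argument is modeled on the standard proof of the Poincar\'e inequality for a product chain. The other ingredients are known, and we reprove them. Lemma~\ref{lem:path} combines the classical path method for eigenvalues \cite{Landau} with the bound on degrees along a shortest path used in \cite{Ikeda}\cite{Shang}. The two stages of voting appear in \cite{Draief}\cite{Shang}, the passage from a norm bound to an expected time in \cite{Draief}, and the shrinking-range argument in \cite{Basar}.

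Section~\ref{sec:problem} specifies the two algorithms, and Section~\ref{sec:main} contains the entire proof. Section~\ref{sec:examples} treats two particular networks, and Section~\ref{sec:conclusions} concludes.

\section{Problem Statement}
\label{sec:problem}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a connected simple graph with $N\ge2$ nodes, and write $d_a$ for the degree of node $a$. The nodes carry independent Poisson clocks of rate $1$. A node whose clock ticks picks a neighbor uniformly at random and \emph{activates} the edge between them. As in \cite{Shang}\cite{ShangJournal}, time is the total number of ticks, which we call \emph{steps}. The activated edges $e_1,e_2,\dots$ are thus independent, and each equals $\{a,b\}\in\mathcal{E}$ with probability
\begin{equation}
\label{weight}
w_{ab}=\frac1N\left(\frac1{d_a}+\frac1{d_b}\right).
\end{equation}
Only the two endpoints of the activated edge change their states.

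\subsection{Binary Voting Consensus}

A node holds a \emph{strong} opinion, $S^+$ or $S^-$, or a \emph{weak} opinion, $W^+$ or $W^-$. Nodes with a vote start with a strong opinion, and the others start with any weak opinion. We assume a \emph{strict majority}: the initial numbers of $S^+$ and $S^-$ are different. The states at the ends of the activated edge, listed in either order, are updated by the rules of \cite{Benezit}:
\begin{enumerate}
\item $(S^+,S^-)\to(W^-,W^+)$;
\item $(S^+,W^-)\to(W^+,S^+)$ and $(S^-,W^+)\to(W^-,S^-)$;
\item any other two states are swapped.
\end{enumerate}

\begin{mydef}[Convergence of Binary Voting]
The convergence time is the first time at which every opinion has the sign of the initial majority.
\end{mydef}

\subsection{Quantized Consensus}

Here each node holds an integer. Let $m$ and $M$ be the smallest and largest initial values, and let $q$ be the initial mean rounded down. The values $u\le v$ at the ends of the activated edge are updated by the following rules \cite{Kashyap}, both of which preserve the sum:
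\begin{enumerate}
\item $(u,v)\to(u+1,v-1)$ if $v-u\ge2$, a \emph{non-trivial exchange};
\item $(u,v)\to(v,u)$ if $v-u\le1$, a \emph{trivial exchange}.
\end{enumerate}

\begin{mydef}[Convergence of Quantized Consensus]
The convergence time is the first time at which every value belongs to $\{q,q+1\}$.
\end{mydef}

\section{Convergence Time Analysis}
\label{sec:main}

We prove the two theorems of \cite{Shang} in the following explicit form.

\begin{thm}
\label{thm:binary}
On every connected graph with $N\ge2$ nodes, and from every initial state with a strict majority, binary voting has expected convergence time at most $22N^3\ln N$.
\end{thm}

\begin{thm}
\label{thm:quantized}
On every connected graph with $N\ge2$ nodes, and from all initial integer values with minimum $m$ and maximum $M$, quantized consensus has expected convergence time at most $11(M-m)N^3\ln N$.
\end{thm}

In \cite{Shang}, the dependence on $M-m$ is left inside the $O(\cdot)$. Section~\ref{sub:dumbbell} shows that no bound independent of $M-m$ can hold.

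Both theorems will follow from one estimate, on the time that $N$ randomly swapped tokens need to meet each other.

\subsection{Definition and Notation}

Put one token on each node. At every step, swap the two tokens on the activated edge, whatever the states are, and say that these two tokens \emph{meet}. The state of a token is the state of the node that it currently occupies.

\begin{mydef}[Round]
The first round ends at the first step $T$ by which every two tokens have met. All meetings are then forgotten, and the next round is defined in the same way.
\end{mydef}

The length of a round is determined by the edges activated during it, and the edges are independent and identically distributed. Hence every round has the distribution of $T$, and $k$ rounds take $k\,\E T$ steps on average.

A \emph{table} is a real function $f$ on $\mathcal{V}\times\mathcal{V}$ with $f(y,y)=0$ for all $y$. We regard it as the vector of its $N(N-1)$ off-diagonal entries, with the Euclidean inner product and norm. For an edge $e=\{a,b\}$, let $P_e$ be the linear map on tables that
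\begin{itemize}
\item exchanges $f(a,y)$ with $f(b,y)$, for every $y\notin e$;
\item exchanges $f(x,a)$ with $f(x,b)$, for every $x\notin e$;
\item replaces $f(a,b)$ and $f(b,a)$ by $0$,
\end{itemize}
and leaves the other entries unchanged. These operations involve disjoint sets of coordinates, so the matrix of $P_e$ is symmetric and has nonnegative entries. The same is true of the average
\[
P=\sum_{e\in\mathcal{E}}w_eP_e .
\]
Finally, for $g:\mathcal{V}\to\mathbb{R}$, put
\[
D(g)=\sum_{\{a,b\}\in\mathcal{E}}w_{ab}\bigl(g(a)-g(b)\bigr)^2 .
\]

\subsection{Meeting Time on the Weighted Graph}

\begin{lem}
\label{lem:path}
If $g:\mathcal{V}\to\mathbb{R}$ vanishes at some node, then $\sum_x g(x)^2\le 3N^3D(g)$.
\end{lem}

\begin{proof}
Let $g(y)=0$. Fix $x$, and take a shortest path $y=v_0,v_1,\dots,v_l=x$. No node has four neighbors on this path, since it would provide a shortcut between the first and the last of them. Thus $\sum_k d_{v_k}\le3N$. By \eqref{weight} we have $1/w_{v_{k-1}v_k}\le Nd_{v_k}$, so the Cauchy--Schwarz inequality gives
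\begin{equation}
\label{cs}
g(x)^2=\Bigl(\sum_{k=1}^{l}\bigl(g(v_k)-g(v_{k-1})\bigr)\Bigr)^2
\le D(g)\sum_{k=1}^{l}\frac1{w_{v_{k-1}v_k}}\le 3N^2D(g).
\end{equation}
Now sum over $x$.
\end{proof}

\begin{lem}
\label{lem:norm}
The operator norm of $P$ is at most $\rho:=1-1/(3N^3)$.
\end{lem}

\begin{proof}
Fix a table $f$ and an edge $e=\{a,b\}$. In $\langle f,f-P_ef\rangle$, an exchange of two entries $r,s$ contributes $r(r-s)+s(s-r)=(r-s)^2$, and an entry $r$ that is replaced by $0$ contributes $r^2$. Dropping the exchanges of the second kind, we get
\begin{align*}
\langle f,f-P_ef\rangle
&\ge\sum_{y\notin e}\bigl(f(a,y)-f(b,y)\bigr)^2+f(a,b)^2+f(b,a)^2\\
&=\sum_{y\in\mathcal{V}}\bigl(f(a,y)-f(b,y)\bigr)^2 ,
\end{align*}
where the equality uses $f(a,a)=f(b,b)=0$. Multiply by $w_e$ and sum over the edges. The column $f(\cdot,y)$ vanishes at $y$, so Lemma~\ref{lem:path} applies to it:
\[
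\|f\|^2-\langle f,Pf\rangle\ \ge\ \sum_{y\in\mathcal{V}}D\bigl(f(\cdot,y)\bigr)\ \ge\ \frac{\|f\|^2}{3N^3}.
\]
Apply this to the table $|f|$ of absolute values. As $P$ has nonnegative entries,
\[
|\langle f,Pf\rangle|\le\langle|f|,P|f|\rangle\le\rho\|f\|^2 .
\]
Since $P$ is symmetric, its norm is the maximum of $|\langle f,Pf\rangle|$ over $\|f\|=1$.
\end{proof}

\begin{cor}
\label{cor:round}
The length of a round satisfies $\E T\le 11N^3\ln N$.
\end{cor}

\begin{proof}
Let $U_t(x,y)=1$ if $x\ne y$ and the tokens located at $x$ and $y$ after $t$ steps have not yet met, and let $U_t(x,y)=0$ otherwise. At step $t$ the two tokens on $e_t$ trade places and meet, which says exactly that $U_t=P_{e_t}U_{t-1}$. The edge $e_t$ is independent of $U_{t-1}$, so $\E U_t=P^tU_0$. All off-diagonal entries of $U_0$ equal $1$, so $\langle U_0,U_t\rangle$ counts the ordered pairs of tokens that have not met. By Lemma~\ref{lem:norm},
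\[
\Pr(T>t)\le\E\langle U_0,U_t\rangle=\langle U_0,P^tU_0\rangle\le N^2\rho^t .
\]
The right side is at most $1$ at $t_0=\lceil6N^3\ln N\rceil$. Therefore
\[
\E T=\sum_{t\ge0}\Pr(T>t)\le t_0+\frac1{1-\rho}\le 6N^3\ln N+1+3N^3 ,
\]
and $1+3N^3\le5N^3\ln N$ for $N\ge2$.
\end{proof}

It remains to count rounds, and this part of the argument is deterministic.

\subsection{An Upper Bound on Binary Consensus}

The opinion of a token changes in only two ways. Opposite strong tokens that meet both become weak, and a weak token that meets a strong one takes its sign and stays weak.

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
By symmetry, assume that $S^+$ has the majority. A token that is strong at some time has held the same opinion from the start. So $S^+$ and $S^-$ cannot both be present after the first round: their tokens would have met and become weak. The number of $S^+$ minus the number of $S^-$ is constant and positive. Hence after the first round there is no $S^-$, and some token holds $S^+$ forever.

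In the second round, this token meets every other token. Each of them is positive after the meeting, and it stays positive because no $S^-$ is left. Two rounds thus suffice, and Corollary~\ref{cor:round} gives the bound.
\end{proof}

\subsection{An Upper Bound on Quantized Consensus}

In a trivial exchange, both tokens keep their values. In a non-trivial exchange, both receive values strictly between the two old ones.

\begin{proof}[Proof of Theorem~\ref{thm:quantized}]
Suppose that a round starts with minimum $m'$ and maximum $M'\ge m'+2$. All values stay in $[m',M']$, and a token that makes a non-trivial exchange stays strictly between $m'$ and $M'$ from then on. If two tokens held $m'$ and $M'$ at the end of the round, they would therefore have made only trivial exchanges, and would have held these values throughout. This is impossible, since their meeting would have been non-trivial.

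So each such round reduces the range by at least $1$. After at most $M-m$ rounds, all values lie in $\{k,k+1\}$, where $k$ is the current minimum. The mean, which has not changed, then lies in $[k,k+1)$, so $k=q$. Corollary~\ref{cor:round} gives the bound.
\end{proof}

\emph{Remark 1:} The same proof covers any non-trivial exchange that preserves the sum and produces integers strictly between the old values. One example is to give the two nodes the floor and the ceiling of their mean.

\emph{Remark 2:} Both theorems remain true if step $t$ uses a graph $\mathcal{G}_t$, where $\mathcal{G}_1,\mathcal{G}_2,\dots$ are connected graphs on $\mathcal{V}$ fixed in advance. The power $P^t$ becomes a product of $t$ matrices, each of norm at most $\rho$. Corollary~\ref{cor:round} then holds for each round, conditionally on the steps before it.

\section{Examples}
\label{sec:examples}

This section is not needed for the theorems. The topology enters the estimates only through \eqref{cs}. Suppose that $(g(x)-g(y))^2\le R\,D(g)$ for all $g$, $x$ and $y$. Then $NR$ can replace $3N^3$ in both lemmas, and the proof of Corollary~\ref{cor:round} gives
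\begin{equation}
\label{general}
\E T\le NR\,(2\ln N+1)+1 .
\end{equation}
By the variational definition of effective resistance, the least such $R$ is the largest effective resistance between two nodes for the conductances $w_{ab}$. Thus \eqref{general} also recovers the refinement for a given topology described in \cite{Shang}.

\subsection{Star Networks}

Every edge of a star has $w_e=1/(N-1)$, and any two nodes are joined by a path of at most two edges. As in \eqref{cs}, we may take $R=2(N-1)$. By \eqref{general}, the expected convergence time is $O(N^2\log N)$ for binary voting with a strict majority, and $O((M-m)N^2\log N)$ for quantized consensus. These are the orders in $N$ found in \cite{Shang}.

\subsection{Dumbbell Graph}
\label{sub:dumbbell}

Let $N\ge4$ be even, and join two cliques of $N/2$ nodes by a single edge. Both ends of this bridge have degree $N/2$, so it is activated with probability $4/N^2$ at each step. Give the value $M$ to every node of the first clique and the value $m\le M-2$ to every node of the second.

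The sum over the first clique minus the sum over the second starts at $(M-m)N/2$, and it is at most $N/2$ at convergence. It changes only when the bridge is activated, and then by at most $2$. Convergence therefore requires at least $(M-m-1)N/4$ activations of the bridge, and the mean wait for each is $N^2/4$ steps. The expected convergence time is at least
\[
\frac{(M-m-1)N^3}{16}.
\]
So the linear dependence on $M-m$ in Theorem~\ref{thm:quantized} is necessary, and on this graph the theorem is sharp up to a factor $O(\log N)$.

\section{Conclusions}
\label{sec:conclusions}

Binary voting with a strict majority converges within two rounds of meetings, and quantized consensus within $M-m$ rounds. On any connected graph, a round lasts at most $11N^3\ln N$ steps on average, by one inequality applied to the columns of a table. These facts give the bounds of \cite{Shang} with explicit constants. The logarithm comes from waiting for all pairs of tokens to meet, and the argument does not decide whether the algorithms themselves need it in the worst case.

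\end{document}
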